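# A Short Proof of Concept Distinguishability in Differentially Private In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Yamasaki et al. (2025), which describes when Differentially Private In-Context Learning (DP-ICL) identifies the concept behind its demonstrations. The original proof splits the log-likelihood ratio into entropies and divergences and controls them with several information-theoretic inequalities. We keep the ratio in one piece and make two entrywise comparisons. The matrix that crosses a delimiter is compared with a rank-one matrix, and the noisy distribution of a demonstration is compared with the clean one. The law of large numbers then gives the theorem, with probability one and for all competing concepts at once. A second elementary estimate recovers the explicit constants and the finite-sample bound, under the conditions that the original proof uses implicitly. Small examples show that those conditions cannot be omitted.

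## 1. Introduction

In In-Context Learning (ICL), a Large Language Model (LLM) answers a query after reading a few labeled demonstrations (Brown et al., 2020). Xie et al. (2022) explain this behavior as Bayesian inference on a latent concept that the demonstrations share. When the demonstrations are sensitive, they can be replaced by synthetic ones generated under Differential Privacy (DP) (Tang et al., 2024). The required noise weakens the evidence that each demonstration carries.

Yamasaki et al. (2025) quantify this loss. Their Theorem 2 states that the ground-truth concept is still identified if its divergence from each competitor exceeds a threshold made of delimiter, noise and estimation errors. This result motivates their method, Plausible Token Amplification. Its proof, the only one we know of, consists of five lemmas built on five quoted tools: moments of the rectified Gaussian, a continuity bound for entropy, and the Bretagnolle–Huber, reverse Pinsker and Hoeffding inequalities.

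We observe that the log-likelihood ratio of one demonstration is a fixed function that is bounded below. Noise changes only the distribution under which this function is averaged. It therefore suffices to compare two averages of one function, and no entropy or divergence has to be estimated. The paper makes two contributions.

**A short proof (Section 3 and Appendix C):** We derive the theorem from two elementary lemmas, bounded convergence and the strong law of large numbers. The limit statement holds almost surely and needs no estimation error. Hoeffding's inequality is used once, and only for the bound at a fixed sample size.

**Clarification of the constants (Section 2.2 and Appendix D):** The original statement leaves some quantities unspecified, while its proof assigns them values. We establish both versions and identify the conditions that those values need.

## 2. Preliminaries

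Section 2.1 describes the noise mechanism. Section 2.2 gives the model and the theorem to be proved.

### 2.1. DP-ICL

Tang et al. (2024) generate each synthetic token after adding Gaussian noise to a vector of next-token probabilities. Yamasaki et al. (2025) model this step inside a Hidden Markov Model (HMM).

Let $\mathcal H$ be a finite set of hidden states. Let $\mathcal V$ be a finite vocabulary with $|\mathcal V|\ge2$ that contains a delimiter $o^{\rm delim}$. State $h$ emits token $v$ with probability $B(v|h)$, whatever the concept. Fresh noise of variance $\sigma^2$ is added for each token, after which the vector is clipped at zero and normalized. The noisy emission distribution is thus

$$
B_\sigma(\cdot|h)=\mathbb E\big[N\big(B(\cdot|h)+\sigma Z\big)\big],\qquad N(x)=\frac{x_+}{\|x_+\|_1},\qquad Z\sim\mathcal N(0,I_{|\mathcal V|}). \tag{1}
$$

When $x_+=0$, we let $N(x)$ be any fixed distribution.

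### 2.2. Bayesian analysis of ICL

**Problem setting in (Yamasaki et al., 2025).** A concept $\theta\in\Theta$ has a transition matrix $A_\theta$ and a start distribution $\pi_\theta$, written as a row vector. We write $p_\theta(w)$ for the probability of a string $w$, and use the subscript $*$ for the ground-truth concept $\theta^*$. The original analysis uses the same distribution $\pi_\theta$ at every position of the prompt, notably in the Bayes step of its Lemma 1. We keep this stationarity convention: $\pi_\theta A_\theta=\pi_\theta$.

The assumptions, which come from Xie et al. (2022), are as follows. All constants $c_i$ are positive.

- **Assumption 1.** The states in a set $\mathcal D\subseteq\mathcal H$ always emit $o^{\rm delim}$, and the other states never do.
- **Assumption 2.** For $h\in\mathcal H$ and $d\in\mathcal D$, we have $A_*(h,d)>c_1$, and $A_\theta(h,d)<c_2$ if $\theta\ne\theta^*$. Also $\pi_\theta(d)\in[c_3,c_4]$ for every $\theta$.
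- **Assumption 3.** $\theta^*\in\Theta$.
- **Assumption 4.** All entries of $A_*$ exceed $c_5$, and all entries of $\pi_*$ are at least $c_8$. Each token is emitted by some state with probability above $c_6$. The prior on $\Theta$ is bounded and has full support.

A demonstration consists of an input and a label, with $T\ge2$ tokens in total. Its hidden path starts from an arbitrary prompt start distribution and moves according to $A_*$. Its distribution on $\mathcal V^T$ is denoted by $P$ when tokens are emitted by $B$, and by $\tilde P$ when they are emitted by $B_\sigma$. The DP synthetic prompt is

$$
[\tilde S_n,x_{\rm query}]=[\tilde O_1,o^{\rm delim},\dots,\tilde O_n,o^{\rm delim},x_{\rm query}],
$$

where the $\tilde O_i\sim\tilde P$ are independent and $x_{\rm query}$ is a nonempty string of at most $T$ tokens.

**Concept inference from the likelihood ratio.** Define

$$
\tilde r_n(\theta)=\frac1n\log\frac{p_\theta(\tilde S_n,x_{\rm query})}{p_*(\tilde S_n,x_{\rm query})},\qquad f_\theta(O)=\log\frac{p_*(O)}{p_\theta(O)},\qquad \Delta(\theta)=\mathbb E_P[f_\theta]. \tag{2}
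$$

The prompt multiplies the prior odds of $\theta$ against $\theta^*$ by $\exp(n\tilde r_n(\theta))$, so the goal is to show that this factor vanishes.

Let $L_\theta$ be the largest finite value of $-\log p_\theta$ on $\mathcal V^T$. Assumption 4 gives $p_*(O)\ge c_8c_5^{T-1}c_6^T>0$ for every $O$. Hence

$$
f_\theta\ge-L_*\ \text{ everywhere},\qquad f_\theta\le L_\theta\ \text{ wherever } f_\theta<\infty. \tag{3}
$$

We restate the main theorem in the formal version given in Appendix C.6 of the original paper.

**Theorem 1** (Yamasaki et al., 2025, Theorem 2). *Under Assumptions 1–4, there are a finite constant $C^{\rm delim}>0$ and a continuous, model-dependent function $G=G(\sigma)\in[0,1]$ with $\lim_{\sigma\to0}G(\sigma)=0$ for which the following holds. Let $\gamma,\gamma'\in(0,1)$, and suppose that every $\theta\neq\theta^*$ satisfies*

$$
\Delta(\theta)>C^{\rm delim}+2C^{\rm start}+\mathrm{Noise}+\mathrm{Est}_n, \tag{4}
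$$

*where $C^{\rm start}=\log(1/c_8)$ and*

$$
\begin{aligned}
\mathrm{Noise}&=\Big(\frac{2T\log|\mathcal V|}{\log2}+D_1+D_2\Big)TG+(e^{D_1}\log2)\,T^2G^2+2h_{\rm b}(TG),\\
\mathrm{Est}_n&=\sum_{j=1}^Tc_j(\theta^*)\sqrt{\frac{\log(2/\gamma)}{2n}}+\sum_{j=1}^Tc_j(\theta)\sqrt{\frac{\log(2/\gamma')}{2n}}.
\end{aligned}
$$

*Then $\exp(n\tilde r_n(\theta))\to0$ with probability at least $(1-\gamma)(1-\gamma')$.*

Here $h_{\rm b}$ is the binary entropy, so (4) presupposes $TG\le1$. The number $c_j(\theta)$ is the largest finite value of $-\log p_\theta(o_j|o_{1:j-1})$. We require (4) for just one value of $n$. The main text of the original paper abbreviates the two errors as $\Omega(T^2G\log|\mathcal V|)$ and $\Omega\big(T\sqrt{n^{-1}\log(2/\min(\gamma,\gamma'))}\big)$.

**Constants in the statement and in the proof.** The original statement and proof differ in three places.

1. The constants $D_1$ and $D_2$ are printed as the minima of $|\log P|$ and $|\log p_\theta|$ over their supports. The proof uses the maxima.
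2. The statement lists only qualitative properties of $G$. The proof takes $G$ to be an upper bound on the total variation distance between $B$ and $B_\sigma$. Its reverse Pinsker step also needs $\tilde P\ll P$, meaning that $\tilde P$ vanishes wherever $P$ does.
3. The statement leaves $C^{\rm delim}$ unspecified. The proof sets it to $2\log(c_2/c_1)+\log(c_4/c_3)$. This value relies on applying the bounds $c_1,c_2$ also to $\pi_\theta(d)A_\theta(d,h)/\pi_\theta(h)$, the probability that the state *before* $h$ is $d$. We call this the *two-sided reading* of Assumption 2.

Our results cover both the statement and the proof's version.

## 3. Bayesian analysis of DP-ICL

We treat (i) the delimiters and (ii) the noise separately, and then (iii) combine the two bounds. All proofs are in Appendix C. Assumptions 1–4 are in force throughout.

**(i) Effect of the delimiters.** The first lemma is, in substance, the factorization of Xie et al. (2022). We prove it by a single matrix comparison.

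**Lemma 1.** *Let $C^{\rm delim}=\log\frac{c_2}{c_1c_3c_5}>0$. For every $\theta\ne\theta^*$ and every prompt,*

$$
\tilde r_n(\theta)\le C^{\rm delim}-\frac1n\sum_{i=1}^nf_\theta(\tilde O_i)+\frac{L_*}n. \tag{5}
$$

*Under the two-sided reading, (5) also holds with $C^{\rm delim}=2\log(c_2/c_1)+\log(c_4/c_3)$.*

From now on, $C^{\rm delim}$ may be any positive constant for which (5) holds.

**(ii) Effect of the noise.** We measure the noise multiplicatively and additively:

$$
\lambda(\sigma)=\min_{h,v:\,B(v|h)>0}\Big(\frac{B_\sigma(v|h)}{B(v|h)}\Big)^T,\qquad G_0(\sigma)=\max_h\tfrac12\big\|B_\sigma(\cdot|h)-B(\cdot|h)\big\|_1. \tag{6}
$$

**Lemma 2** (Noise error). *The functions $\lambda\in(0,1]$ and $G_0\in[0,1]$ are continuous, with $\lambda(0)=1$ and $G_0(0)=0$. For a function $\varphi$ on $\mathcal V^T$:*

*(a) if $\varphi$ takes values in $[0,\infty]$, then $\mathbb E_{\tilde P}[\varphi]\ge\lambda\,\mathbb E_P[\varphi]$;*

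*(b) if $\varphi$ takes values in an interval of length $L$, then $\mathbb E_{\tilde P}[\varphi]\ge\mathbb E_P[\varphi]-LTG_0$.*

Part (a) suffices for Theorem 1. Part (b) serves to recover the constants of the original proof.

**(iii) Distinguishability.** Applying Lemma 2 to the log-likelihood ratio gives our main statement.

**Theorem 2** (Almost sure distinguishability on DP-ICL). *With probability one, $\exp(n\tilde r_n(\theta))\to0$ exponentially fast for every $\theta\ne\theta^*$ such that*

$$
\Delta(\theta)>C^{\rm delim}+\min\Big\{(\lambda^{-1}-1)(C^{\rm delim}+L_*),\ \ (L_*+L_\theta)\,TG_0\Big\}. \tag{7}
$$

*Moreover, for fixed $n\ge1$, $\eta\in(0,1)$ and $\theta\ne\theta^*$ with $\Delta(\theta)<\infty$, with probability at least $1-\eta$,*

$$
\tilde r_n(\theta)\le C^{\rm delim}-\Delta(\theta)+(L_*+L_\theta)\Big(TG_0+\sqrt{\tfrac{\log(1/\eta)}{2n}}\Big)+\frac{L_*}n. \tag{8}
$$

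**Corollary 1.**

*(a) Theorem 1 holds with probability one, for arbitrary $D_1,D_2\ge0$, and with a function $G$ that does not depend on the competitor $\theta$.*

*(b) Let $D_1,D_2$ be the maxima and let $\tilde P\ll P$, as in the original proof. Then (4) implies almost sure convergence for every choice of $G\ge G_0$. Furthermore, if $\Delta(\theta)<\infty$ and $R_n$ denotes the right-hand side of (4), then for each $n$,*

$$
\Pr\big[\tilde r_n(\theta)\le R_n-\Delta(\theta)+L_*/n\big]\ge(1-\gamma)(1-\gamma').
$$

Theorem 2 also gives the original order of the noise error with $G=G_0$ and no support condition. Let $m$ be the smallest positive entry of $\pi_*,\pi_\theta,A_*,A_\theta$ and $B$. The weight of a hidden path with its tokens is a product of $2T$ entries, so $L_*+L_\theta\le4T\log(1/m)$. The noise error in (7) is therefore at most $4\log(1/m)\,T^2G_0$. This is within the order $T^2G\log|\mathcal V|$, with a model-dependent constant as in (4).

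The vocabulary size still matters. We have $L_*\ge T\log|\mathcal V|$, and Appendix C.4 gives the explicit bound $G_0(\sigma)\le\sqrt{2/\pi}\,|\mathcal V|\sigma$.

## 4. Conclusion

The distinguishability theorem for DP-ICL follows from two comparisons and the law of large numbers. Each delimiter costs a bounded factor in the likelihood ratio, and the noisy distribution retains a fixed fraction of the clean one. The resulting convergence is almost sure, and the estimation error matters only at a fixed number of demonstrations.

## Impact statement

This work concerns the proof of an accuracy guarantee. It changes no algorithm and no privacy guarantee.

## References

Berk, R. H. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics*, 37(1):51–58, 1966.

Brown, T. B., et al. Language models are few-shot learners. In *NeurIPS*, 2020.

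Cappé, O., Moulines, E., and Rydén, T. *Inference in Hidden Markov Models*. Springer, 2005.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Huber, P. J. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36(6):1753–1758, 1965.

Tang, X., et al. Privacy-preserving in-context learning with differentially private few-shot generation. In *ICLR*, 2024. arXiv:2309.11765.

Tong, X., Zeng, Y., and Zhang, J. Out of support, not out of reach: In-context learning with unsupported instructions and composed tasks. arXiv:2610.23528, 2026.

Wies, N., Levine, Y., and Shashua, A. The learnability of in-context learning. In *NeurIPS*, 2023. arXiv:2303.07895.

Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. An explanation of in-context learning as implicit Bayesian inference. In *ICLR*, 2022. arXiv:2111.02080.

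Yamasaki, Y., Niwa, K., Chijiwa, D., Fukami, T., and Miura, T. Plausible token amplification for improving accuracy of differentially private in-context learning based on implicit Bayesian inference. In *ICML*, PMLR 267:70205–70248, 2025.

Zhang, Y., Zhang, F., Yang, Z., and Wang, Z. What and how does in-context learning learn? Bayesian model averaging, parameterization, and generalization. arXiv:2305.19420, 2023.

# A. Limitations and future work

We inherit the model of Yamasaki et al. (2025), in which a noisy token does not affect later hidden states. Fully auto-regressive generation is not treated here. Condition (7) is sufficient but not necessary, since $L_*$ and $L_\theta$ are worst-case quantities.

The function $G$ in Corollary 1(a) involves $L_*$ and $C^{\rm delim}$. Example 1 in Appendix D shows that, without $\tilde P\ll P$, $G$ must depend on more than the emissions and the clean prompt distribution.

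# B. Related works

**(i) Bayesian analysis of ICL.** The plan of factorizing the prompt at its delimiters and applying the law of large numbers is due to Xie et al. (2022). The noise model and Theorem 1 are due to Yamasaki et al. (2025), whose Lemma 1 adapts that factorization. Our contribution is the shorter argument, which uses no lemma from either paper.

**(ii) ICL with perturbed prompts.** The closest argument is Lemma 1 of Wies et al. (2023), which applies Hoeffding's inequality to the log-likelihood ratio and allows flipped labels. It assumes approximate independence across delimiters and a lower bound on all token probabilities under every concept. Here the factorization is proved, and competitors may assign probability zero. Zhang et al. (2023) study wrong input–output mappings, and Tong et al. (2026) study corrupted instructions.

**(iii) Classical techniques.** Our ingredients are standard. Posterior limits under a misspecified data distribution go back to Berk (1966). Huber (1965) studied likelihood ratio tests under contamination and total variation perturbations, including clipped ratios. Bounding a transition kernel by rank-one kernels is a Doeblin-type device common in HMM theory (Cappé et al., 2005). Lemma 2(b) is the usual hybrid argument, and Lemma 8 of Yamasaki et al. (2025) is the corresponding total variation bound.

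# C. Proofs for the Bayesian analysis of DP-ICL

### C.1. Technical tools

We use bounded convergence and the strong law of large numbers. For (8) only, we also use the following inequality of Hoeffding (1963). If $X_1,\dots,X_n$ are independent and identically distributed in an interval of length $L$, then with probability at least $1-\eta$,

$$
\frac1n\sum_{i=1}^nX_i\ge\mathbb E[X_1]-L\sqrt{\frac{\log(1/\eta)}{2n}}.
$$

### C.2. Proof of Lemma 1

*Proof.* By Assumption 1, the probability of moving from $h$ to $h'$ across one delimiter is

$$
K_\theta(h,h')=\sum_{d\in\mathcal D}A_\theta(h,d)A_\theta(d,h').
$$

Assumptions 2 and 4 and stationarity give

$$
K_\theta(h,h')\le\frac{c_2}{c_3}\sum_{d\in\mathcal D}\pi_\theta(d)A_\theta(d,h')\le\frac{c_2}{c_3}\pi_\theta(h'),\qquad K_*(h,h')\ge c_1c_5\ge c_1c_5\,\pi_*(h').
$$

Let $\mathbf 1$ be the all-ones column vector. With $u=c_2/c_3$ and $\ell=c_1c_5$, we have shown the entrywise bounds

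$$
K_\theta\le u\,\mathbf 1\pi_\theta,\qquad K_*\ge\ell\,\mathbf 1\pi_*. \tag{9}
$$

Here $u>1>\ell$, since stationarity gives $c_3\le\pi_\theta(d)<c_2$.

For a string $w$, let $W_\theta^w(h,h')$ be the probability that the chain started at $h$ emits $w$ and is in state $h'$ at the last token. Then $p_\theta(w)=\pi_\theta W_\theta^w\mathbf 1$. All the matrices are nonnegative, so (9) yields

$$
p_\theta(\tilde S_n,x_{\rm query})=\pi_\theta W_\theta^{\tilde O_1}K_\theta\cdots W_\theta^{\tilde O_n}K_\theta W_\theta^{x_{\rm query}}\mathbf 1\le u^n\,p_\theta(x_{\rm query})\prod_{i=1}^np_\theta(\tilde O_i).
$$

For $\theta^*$ the reverse inequality holds, with $\ell$ in place of $u$. Also $p_\theta(x_{\rm query})\le1$, and $p_*(x_{\rm query})\ge e^{-L_*}$ because the query is a prefix of a string in $\mathcal V^T$. Dividing and taking logarithms gives (5) with $C^{\rm delim}=\log(u/\ell)$.

Under the two-sided reading, $A_\theta(d,h')\le(c_2/c_3)\pi_\theta(h')$ and $A_*(d,h')\ge(c_1/c_4)\pi_*(h')$. Then (9) holds with $u=|\mathcal D|c_2^2/c_3$ and $\ell=|\mathcal D|c_1^2/c_4$, which gives the second value. $\square$

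### C.3. Proof of Theorem 2

*Proof.* Write $C=C^{\rm delim}$, $f=f_\theta$ and $\Delta=\Delta(\theta)$. Almost surely, the empirical frequency of each $O$ in the finite set $\mathcal V^T$ converges to $\tilde P(O)$. This event does not depend on $\theta$. On it, (5) gives

$$
\limsup_{n\to\infty}\tilde r_n(\theta)\le C-\mathbb E_{\tilde P}[f].
$$

This remains true when $f$ takes the value $+\infty$, since every string of positive probability eventually occurs. It suffices to show that $\mathbb E_{\tilde P}[f]>C$.

Suppose first that $\Delta>C+(\lambda^{-1}-1)(C+L_*)$, which includes the case $\Delta=\infty$. By (3), Lemma 2(a) applies to $f+L_*$ and gives

$$
\mathbb E_{\tilde P}[f]+L_*\ge\lambda(\Delta+L_*)>C+L_*.
$$

Otherwise $\Delta$ is finite. Whenever $\Delta$ is finite, (3) shows that $\bar f=\min\{f,L_\theta\}$ takes values in $[-L_*,L_\theta]$ and agrees with $f$ on the support of $P$. Lemma 2(b) then gives

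$$
\mathbb E_{\tilde P}[f]\ge\mathbb E_{\tilde P}[\bar f]\ge\Delta-(L_*+L_\theta)TG_0. \tag{10}
$$

In the remaining case of (7), the right-hand side exceeds $C$.

For (8), replace $f$ by $\bar f\le f$ in (5), apply Hoeffding's inequality to the variables $\bar f(\tilde O_i)$, and use (10). $\square$

### C.4. Lemma to bound the noise error

*Proof of Lemma 2.* The map $N$ is bounded, and it is continuous at every $x$ with $\max_vx_v\ne0$. For each $\sigma\ge0$, the vector $B(\cdot|h)+\sigma Z$ is almost surely such a point. By bounded convergence, $B_\sigma$ is continuous in $\sigma$, and $B_0=B$. For $\sigma>0$ all entries of $B_\sigma$ are positive, since $Z_v>0$ with probability $1/2$. The stated properties of $\lambda$ and $G_0$ follow.

Now condition on the hidden path $h_1,\dots,h_T$. It has the same distribution with and without noise, and given the path the tokens are independent.

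(a) By (6), $\prod_jB_\sigma(o_j|h_j)\ge\lambda\prod_jB(o_j|h_j)$. Averaging over paths gives $\tilde P\ge\lambda P$ pointwise, which proves the claim.

(b) After subtracting a constant, we may assume $|\varphi|\le L/2$. Switch the $T$ token distributions from $B$ to $B_\sigma$ one at a time. The $j$-th switch changes the conditional mean of $\varphi$ by at most $\frac L2\|B_\sigma(\cdot|h_j)-B(\cdot|h_j)\|_1\le LG_0$. Sum over $j$ and average over paths. $\square$

**Remark.** The explicit bound on $G_0$ in Section 3 is not needed for the theorems. To obtain it, put $b=B(\cdot|h)$ and $x=b+\sigma Z$. Then

$$
\|N(x)-x_+\|_1=\big|1-\|x_+\|_1\big|\le\|x_+-b\|_1\le\sigma\|Z\|_1.
$$

Thus $\frac12\|N(x)-b\|_1\le\sigma\|Z\|_1$, and the right-hand side has mean $\sqrt{2/\pi}\,|\mathcal V|\sigma$.

### C.5. Proof of Corollary 1

*Proof.* (a) Set

$$
G(\sigma)=\min\Big\{1,\ \frac{(\lambda(\sigma)^{-1}-1)(C^{\rm delim}+L_*)}{2T^2}\Big\}.
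$$

By Lemma 2, $G$ is continuous, takes values in $[0,1]$ and vanishes at $0$. In (4) we have $G\le1/T<1$, so $G$ equals the second entry of the minimum. All terms on the right of (4) are nonnegative, and $\mathrm{Noise}\ge2T^2G$. Hence (4) implies (7).

(b) We claim that

$$
(L_*+L_\theta)TG_0\le(D_1+D_2)TG+C^{\rm start}. \tag{11}
$$

If $\sigma=0$, the left-hand side is zero. If $\sigma>0$, then $\tilde P$ has full support, and hence so does $P$. The distributions $p_*$ and $P$ differ only in their start distribution, so $p_*\ge c_8P$ and $L_*\le D_1+C^{\rm start}$. Together with $L_\theta=D_2$ and $TG_0\le TG\le1$, this proves (11). Hence (4) implies (7).

For fixed $n$, use (8) with $\eta=\max(\gamma,\gamma')$, so that $1-\eta\ge(1-\gamma)(1-\gamma')$. The chain rule gives $L_\theta\le\sum_jc_j(\theta)$ for every concept. The square-root term of (8) is therefore at most $\mathrm{Est}_n$, and (11) bounds its noise term. $\square$

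# D. Supplementary details on the conditions

These examples show that the implicit conditions described in Section 2.2 cannot simply be dropped. They are not used in the proofs.

In each example, $\Theta=\{\theta^*,\theta\}$ and $\mathcal H=\mathcal V=\{1,2,3,d\}$, where $d$ is the delimiter and each state emits itself. We take $T=2$ and the query $1$. Transition probabilities not listed equal $1/4$, and $s,t\in(0,1/4)$.

**Example 1 (the condition $\tilde P\ll P$).** Let every demonstration start in state $1$, and set

$$
\begin{aligned}
A_\theta(1,1)=A_\theta(2,2)&=t,& A_\theta(1,2)=A_\theta(2,1)&=\tfrac12-t,\\
A_*(2,2)=A_*(3,3)&=s,& A_*(2,3)=A_*(3,2)&=\tfrac12-s.
\end{aligned}
$$

Both matrices are symmetric, and we give both the uniform start distribution. Assumptions 1–4 hold in the two-sided reading, with $c_1=1/5$, $c_2=1/3$ and $c_3=c_4=c_8=1/4$. So $C^{\rm delim}=2\log(5/3)$ is admissible. The distribution $P$ is uniform on $\{1\}\times\mathcal V$, and $\Delta(\theta)\ge\frac14\log\frac1{8t}$. None of $P,\tilde P,\Delta(\theta),D_1,D_2,L_\theta$ depends on $s$.

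Let $G$ be any function that tends to $0$ with $\sigma$ and does not depend on $s$, such as $G_0$. Choose $t$ so that $\Delta(\theta)>C^{\rm delim}+2C^{\rm start}+2$, and then $\sigma>0$ so that $\mathrm{Noise}\le1$. For every $s$, condition (4) now holds for all large $n$. However, for small $s$,

$$
\mathbb E_{\tilde P}[f_\theta]\le\tilde P(3,3)\log(s/4)+L_\theta<0.
$$

Both bounds in (9) are equalities with $u=\ell=1/4$, so $\tilde r_n(\theta)\to-\mathbb E_{\tilde P}[f_\theta]>0$ almost surely. The likelihood ratio diverges.

**Example 2 (the two-sided reading).** Keep $A_\theta$, $t$ and all start distributions from Example 1, and let $\sigma=0$. Replace $A_*$ by the doubly stochastic matrix with

$$
A_*(d,1)=A_*(3,3)=s,\qquad A_*(d,3)=A_*(3,1)=\tfrac12-s.
$$

Assumption 2 holds for forward transitions with the same constants, and $\Delta(\theta)$ is unchanged. So (4) holds for large $n$ with the value $2\log(5/3)$. But each transition from a separating delimiter to state $1$ multiplies the likelihood ratio by $1/(4s)$. Almost surely, $\tilde r_n(\theta)\to\log\frac1{4s}-\Delta(\theta)$, which is positive for small $s$.

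**Example 3 (the start distributions).** Let all transition probabilities equal $1/4$, and let $\sigma=0$. Let $\pi_*$ and the prompt start distribution be uniform. Let $\pi_\theta$ be uniform on $\{2,3,d\}$, which is not stationary. Then $\Delta(\theta)=\infty$, yet with probability $3/4$ the likelihood ratio equals $4/3$ for every $n$.

Some condition on $\pi_\theta$ is therefore needed for any finite threshold. Strict positivity of $\pi_\theta$ can replace stationarity, since (9) then holds with $u=1/\min_h\pi_\theta(h)$. The constant $C^{\rm delim}$ then depends on $\theta$.
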